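# A SHORT PROOF OF THE JOÓ–KASSAY MINIMAX INEQUALITY

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Many existence theorems of nonlinear analysis reduce to one of two inequalities. For functions $f\le g$ on a product $X\times Y$ of nonempty sets and a map $\varphi:X\to Y$, these are

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y),\tag{A}$$

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}g(x,\varphi(x)).\tag{B}$$

The central result of JOÓ and KASSAY ([8], Theorem 1.3) establishes (B) when $X$ is a convex space and $Y$ is a pseudoconvex space. It assumes that $\varphi$ is compatible with the two hulls, that $g$ is quasiconcave in $x$, and that $f$ satisfies semicontinuity and coercivity conditions; see (4)–(8) below. It extends the inequalities of KY FAN [6], BRÉZIS–NIRENBERG–STAMPACCHIA [3] and SIMONS [16]. In this note we prove it under the same hypotheses by a short argument from first principles.

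The proof in [8] passes through two intersection theorems and rests on a variant of the theorem of KNASTER–KURATOWSKI–MAZURKIEWICZ (KKM) [9]. The intersection theorems can be bypassed. However, the inequality implies Brouwer's fixed point theorem, so most of a complete proof lies in the KKM theorem or an equivalent of it. The usual proofs of that part use fine triangulations and Sperner's lemma [9], Scarf's lemma on fine grids (see [13]), or integrals of Jacobians (MILNOR [14], LAX [12]). We replace it by one system of equations,

$$u_i^d=p_i(u_1,\dots,u_n)\qquad(1\le i\le n),$$

where $d$ is a large odd integer. Besides linear algebra and compactness, we use only two facts: a real polynomial of odd degree has a real root, and a continuous function on a cube is a uniform limit of polynomials (Weierstrass).

The closest earlier work is the algebraic proof of the Borsuk–Ulam theorem; see KNEBUSCH [10], ARASON–PFISTER [1], PFISTER [15] and the account of SJOGREN [17]. The idea of combining polynomial approximation with odd degree comes from there. That proof relies on the theorem of BEHREND [2] that $n$ real forms of odd degree in $n+1$ variables have a nontrivial real zero, which requires Bézout's theorem or a comparable amount of commutative algebra. For our system a count of monomials is enough, and the required covering property can be read from the signs of a single solution. We have not found this shortcut in the literature.

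Section 1 solves the system and proves the covering property. Section 2 contains the proof of the minimax inequality. In section 3 the same covering property gives the two-function minimax theorem of [8], which concerns (A).

## 1. Equations of odd degree and a covering lemma

Our first lemma is a special case of Behrend's theorem, and we prove it directly. Finding solutions as eigenvalues on a quotient ring is a standard device (see [4], Chapter 2). The argument with kernel and image is taken from DERKSEN [5].

**LEMMA 1.1.** *Let $d$ be an odd positive integer and let $p_1,\dots,p_n\in\mathbb R[u_1,\dots,u_n]$ have total degree less than $d$. Then the system $u_i^d=p_i(u)$, $1\le i\le n$, has a solution in $\mathbb R^n$.*

PROOF. Put $q_i=u_i^d-p_i$ and consider the products

$$q_1^{\beta_1}\cdots q_n^{\beta_n}\,u_1^{\gamma_1}\cdots u_n^{\gamma_n}\qquad(\beta_i\ge0,\ \ 0\le\gamma_i<d).$$

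Such a product is the monomial $\prod_i u_i^{d\beta_i+\gamma_i}$ plus terms of lower total degree, and every monomial arises in this way exactly once. Hence the products form a basis of $\mathbb R[u_1,\dots,u_n]$. Those with $\beta\ne0$ span the ideal $(q_1,\dots,q_n)$: they belong to it, and $q_i$ times any basis element is one of them. Therefore the algebra $A=\mathbb R[u_1,\dots,u_n]/(q_1,\dots,q_n)$ has the odd dimension $d^n$.

Among the ideals of $A$ of odd dimension, let $V$ have the least dimension. Multiplication by $u_i$ on $V$ has a real eigenvalue $\lambda_i$, since its characteristic polynomial has odd degree. The kernel and the image of multiplication by $u_i-\lambda_i$ on $V$ are ideals whose dimensions add up to $\dim V$. So one of them has odd dimension, and by minimality it equals $V$. It cannot be the image, because the kernel is nonzero.

Thus each $u_i$ acts on $V$ as the scalar $\lambda_i$, and consequently $q_i$ acts as the scalar $q_i(\lambda_1,\dots,\lambda_n)$. But $q_i=0$ in $A$ and $V\neq0$, so all these last scalars vanish. ∎

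Write $\Delta_n=\{t\in\mathbb R^n: t_i\ge0,\ \sum_i t_i=1\}$. The next lemma is the KKM theorem, stated for the complements of the closed sets.

**LEMMA 1.2.** *Let $U_1,\dots,U_n$ be relatively open sets which cover $\Delta_n$. Then there is a point $t\in\Delta_n$ such that $t\in U_i$ whenever $t_i>0$.*

PROOF. Choose continuous functions $\delta_i$ on $\Delta_n$ such that $\delta_i=0$ outside $U_i$ and $\max_i\delta_i\ge3$ everywhere. By compactness, a large multiple of the distance to $\Delta_n\setminus U_i$ will do (take $\delta_i=3$ if $U_i=\Delta_n$).

For $u\in\mathbb R^n$ let $\tau(u)$ be the point of $\Delta_n$ whose coordinates are proportional to the numbers

$$\max\{0,\ 1+u_i-\max_j u_j\}\qquad(1\le i\le n).$$

The largest of these numbers is $1$, so $\tau$ is well defined and continuous. By the Weierstrass theorem there are polynomials $p_i$ with

$$\delta_i(\tau(u))-2<p_i(u)<\delta_i(\tau(u))\qquad\text{for all } u\in[-2,2]^n.\tag{1}$$

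Let $m$ bound the degree of each $p_i$, and let $M$ bound the sum of the absolute values of its coefficients. Fix an odd $d>m$ with $2^{d-m}>M$, and let $u$ be a real solution of $u_i^d=p_i(u)$, $1\le i\le n$, given by Lemma 1.1. If $\rho=\max_i|u_i|$ exceeded $2$, we would have $\rho^d\le M\rho^m<\rho^d$. Hence (1) applies to $u$.

Put $t=\tau(u)$. For some $j$ we have $\delta_j(t)\ge3$, so $u_j^d=p_j(u)>1$ and therefore $u_j>1$. If $t_i>0$, then $u_i>u_j-1>0$ by the definition of $\tau$. Thus $\delta_i(t)>p_i(u)=u_i^d>0$, and so $t\in U_i$. ∎

## 2. The minimax inequality on pseudoconvex spaces

We begin with the two notions of convexity which occur in the theorem.

**DEFINITION 2.1** (KOMIYA [11]). A *convex space* $(X,h)$ is a nonempty set $X$ with a map $h:2^X\to2^X$ such that $h(\emptyset)=\emptyset$, $h(\{x\})=\{x\}$ for $x\in X$, and

$$h(A)=\bigcup\{h(F):F\subset A\text{ finite}\},\qquad h(h(A))=h(A)\qquad(A\subset X).$$

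A set $A$ is *convex* if $h(A)=A$. A real function $k$ on $X$ is *quasiconcave* if all the sets $\{k>\beta\}$, $\beta\in\mathbb R$, are convex. It is *quasiconvex* if $-k$ is quasiconcave.

(The two displayed axioms are misprinted in [8].) Note that $h$ is monotone and that $A\subset h(A)$.

**DEFINITION 2.2** (JOÓ [7]). A *pseudoconvex space* $(Y,h,\mathcal F)$ is a convex space with a topology and a family $\mathcal F$ of continuous surjections $\psi_F:\Delta_k\to h(F)$, one for each nonempty finite set $F=\{y_1,\dots,y_k\}$ of $k$ distinct points. Each $\psi_F$ is required to map the face with vertices $e_i$, $i\in J$, onto $h(\{y_i:i\in J\})$, for every nonempty $J\subset\{1,\dots,k\}$.

We need only two consequences of this definition:

(2) $h(F)$ is compact for every finite $F\subset Y$;

(3) for any $y_1,\dots,y_n\in Y$, repetitions allowed, there is a continuous map $\psi:\Delta_n\to Y$ with $\psi(t)\in h(\{y_i:t_i>0\})$ for all $t$.

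For (2), $h(F)$ is a continuous image of a simplex. For (3), take $F=\{y_1,\dots,y_n\}$ and compose $\psi_F$ with the affine map that sends $e_i$ to the vertex belonging to $y_i$.

**THEOREM 2.1** (JOÓ–KASSAY [8], Theorem 1.3). *Let $(X,h_1)$ be a convex space and $(Y,h_2,\mathcal F)$ a pseudoconvex space. Consider real functions $f\le g$ on $X\times Y$ and a map $\varphi:X\to Y$, and put $a=\sup_{x\in X}g(x,\varphi(x))$. Assume the following:*

(4) *$h_2(\varphi(E))\subset\varphi(h_1(E))$ for every finite $E\subset X$;*

(5) *$f(x,\cdot)$ is lower semicontinuous on $h_2(F)$ for every $x\in X$ and every finite $F\subset Y$;*

(6) *$g(\cdot,y)$ is quasiconcave for every $y\in Y$;*

(7) *if $F\subset Y$ is finite, a net $(y_\alpha)$ in $Y$ converges to $y\in h_2(F)$, and $f(x,y_\alpha)\le a$ for all $\alpha$ and all $x\in\varphi^{-1}(h_2(F))$, then $f(x,y)\le a$ for all these $x$;*

(8) *there are a compact set $D\subset Y$ and a point $x_0\in X$ with $f(x_0,y)>a$ for all $y\in Y\setminus D$.*

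*Then some $y_0\in D$ satisfies $f(x,y_0)\le a$ for all $x\in X$. In particular* (B) *holds.*

PROOF. If $a=+\infty$, then $D=Y$ and any $y_0$ will do. Let $a$ be finite, and suppose that for every $y\in D$ there is $x_y\in X$ with $f(x_y,y)>a$. For finite $F\subset Y$ put

$$S(F)=\{y\in Y: f(x,y)\le a\ \text{ for all } x\in\varphi^{-1}(h_2(F))\}.$$

This set decreases as $F$ grows.

We first find an $F$ with $S(F)=\emptyset$. For $y\in D$ let $F_y=\{y,\varphi(x_y)\}$. Then $y\in h_2(F_y)\setminus S(F_y)$, so by (7) the point $y$ has an open neighbourhood disjoint from $S(F_y)$. Finitely many of these neighbourhoods cover $D$. Let $F$ be the union of the corresponding sets $F_y$ and of $\{\varphi(x_0)\}$. Then $S(F)$ does not meet $D$, while $S(F)\subset D$ by (8). Hence $S(F)=\emptyset$.

Put $C=h_2(F)$. The sets $\{y\in C:f(x,y)>a\}$, $x\in\varphi^{-1}(C)$, therefore cover $C$, and they are open in $C$ by (5). By (2), those belonging to finitely many points $x_1,\dots,x_n$ already cover $C$. Take $\psi$ from (3) for the points $\varphi(x_1),\dots,\varphi(x_n)$. Its values lie in $h_2(C)=C$, so the sets

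$$U_i=\{t\in\Delta_n: f(x_i,\psi(t))>a\}$$

form an open cover of $\Delta_n$.

Let $t$ be the point given by Lemma 1.2, and put $y=\psi(t)$ and $E=\{x_i:t_i>0\}$. Then $g(x,y)\ge f(x,y)>a$ for all $x\in E$. By (3) and (4), $y=\varphi(z)$ for some $z\in h_1(E)$. Now (6) gives $g(z,\varphi(z))=g(z,y)>a$, which is impossible. ∎

REMARK 2.1. The two compactness steps are those of [3] and [8], written with open covers, and the last paragraph is Ky Fan's argument [6]. In this form they need no intersection theorem and no directed family of partial solutions. No separation axiom is used, and (7) is used only for sets $F$ with at most two points.

REMARK 2.2. A step as strong as Lemma 1.2 cannot be avoided. Let $T$ be a continuous self-map of a nonempty compact convex set $K\subset\mathbb R^n$. Apply the theorem with the usual hull, $X=Y=D=K$, $\varphi(x)=x$ and $f(x,y)=g(x,y)=\langle y-Ty,\,y-x\rangle$. Here $a=0$, and the choice $x=Ty_0$ shows that $Ty_0=y_0$. This is Brouwer's theorem.

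## 3. Application to minimax theorems

We turn to inequality (A). As in [8], we treat both variables at once, but Lemma 1.2 spares us the construction of a convexity on $X\times Y$.

**THEOREM 3.1** ([8], Theorem 3.2). *Let $(X,h_1,\mathcal F_1)$ and $(Y,h_2,\mathcal F_2)$ be pseudoconvex spaces, with $Y$ compact, and let $f\le g$ be real functions on $X\times Y$. Assume that*

(9) *$f$ is quasiconcave in $x$ and lower semicontinuous in $y$;*

(10) *$g$ is upper semicontinuous in $x$ and quasiconvex in $y$.*

*Then $\min_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)$.*

PROOF. The minimum exists because $\sup_x f(x,\cdot)$ is lower semicontinuous on a compact space. Suppose that $\min_y\sup_x f>r>\sup_x\inf_y g$ for some real $r$. Then finitely many open sets $\{f(x_i,\cdot)>r\}$, $1\le i\le k$, cover $Y$. By (2), finitely many open sets $\{g(\cdot,y_j)<r\}$, $1\le j\le l$, cover $h_1(\{x_1,\dots,x_k\})$.

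Index the coordinates of $\Delta_{kl}$ by the pairs $(i,j)$. Applying (3) with repetitions, we obtain continuous maps $\xi:\Delta_{kl}\to X$ and $\eta:\Delta_{kl}\to Y$ with

$$\xi(t)\in h_1(\{x_i:t_{ij}>0\text{ for some }j\}),\qquad \eta(t)\in h_2(\{y_j:t_{ij}>0\text{ for some }i\}).$$

The open sets $U_{ij}=\{t:f(x_i,\eta(t))>r>g(\xi(t),y_j)\}$ cover $\Delta_{kl}$. At the point $t$ given by Lemma 1.2, the quasiconcavity of $f$ and the quasiconvexity of $g$ yield

$$f(\xi(t),\eta(t))>r>g(\xi(t),\eta(t)).$$

This contradicts $f\le g$. ∎

For $f=g$ the reverse inequality is automatic, so equality holds. This includes the concave-convex minimax theorem ([8], Theorem 3.1). That special case also has proofs by separation and by level sets, discussed in [8], and we do not claim to simplify those.
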